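# On large errors in random-design regression with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the probability that the Nadaraya–Watson estimate exceeds the regression function at a point by a fixed amount δ. The errors depend on predictors and latent variables which together form a linear process. The innovations have a regular positive density with exponentially decaying tails, the coefficients have short memory or decay hyperbolically, and the bandwidth is a power of the sample size. For bounded errors we find the order of the log-probability at every level δ below the largest error, with at most three exceptions; one regime requires log-concave innovations of the predictors. We also find the constant, except in one regime where it is determined up to a factor $1-\rho^2$, with ρ the correlation of the innovations. The order can change with δ, and it can be set by the memory of the predictors even when the limit law ignores that memory. For additive Gaussian long-memory errors, independent of an invertible design with sufficiently weak memory, we find a further order which holds for all small bandwidths.

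*Key words and phrases.* Entropic repulsion, kernel regression, large deviations, linear process, long-range dependence, smoothing dichotomy.

## 1. Introduction

Suppose that we observe $(Y_t,X_t)$, $1\le t\le n$, where

$$Y_t=g(X_t)+G(Z_t,X_t),\qquad Z_t=\sum_{i\ge0}a_i\varepsilon_{t-i},\qquad X_t=\sum_{i\ge0}c_i\eta_{t-i}.\tag{1}$$

The pairs $(\varepsilon_i,\eta_i)$ are i.i.d. and centered, $a_0=c_0=1$, the variables $Z_t$ are latent, and $\mathbb E(G(Z_t,X_t)\mid X_t)=0$. The Nadaraya–Watson estimate at a point $x$ is

$$\hat g_n(x)=\sum_{t=1}^nK_tY_t\Big/\sum_{t=1}^nK_t,\qquad K_t=K\big((x-X_t)/b_n\big).$$

Its limit laws were found by Mielniczuk and Wu (2004), who extended the work of Csörgő and Mielniczuk (1999, 2000). To first order, the random error is the sum of a martingale of size $(nb_n)^{-1/2}$ and the term $(I_1\bar Z_n+I_2\bar X_n)/f(x)$. Here $f$ is the density of $X_t$, bars denote sample means, and $I_1,I_2$ are constants. For small bandwidths the martingale dominates, so the estimate behaves as it does for independent data. This is called whitening by windowing. If the two sequences are independent, then $I_2=0$ and the memory of the predictors has almost no effect; see also Kulik and Lorek (2011).

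We ask how much of this remains true for the probability of an error of fixed size,

$$p_n(\delta)=\mathbb P\big(\hat g_n(x)>g(x)+\delta\big),\qquad\delta>0.$$

For independent data with light tails, $-\log p_n(\delta)$ has order $nb_n$ (Louani (1999), Joutard (2006), Mokkadem, Pelletier and Thiam (2008)). We call this order the speed. Under long memory, large deviations are known for linear statistics (Ghosh and Samorodnitsky (2009), Peligrad *et al.* (2014)). We know of no corresponding result for the ratio $\hat g_n(x)$ with random design.

For bounded errors the answer depends on the function

$$\Psi(u,v)=\frac1{f(x-v)}\int G(z,x)f_\infty(z-u,x-v)\,dz,\tag{2}$$

where $f_\infty$ is the density of $(Z_t,X_t)$. It is the mean error at $x$ when the two sequences are shifted by $u$ and $v$. Its gradient at the origin is $(I_1,I_2)/f(x)$. Thus the first-order limit theory uses the gradient of Ψ, whereas we shall see that the speed depends on its range.

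A large error can be produced by corrupting the observations near $x$, or by shifting one of the sequences. It can also be produced by moving the predictors so far from $x$ that the few remaining observations are cheap to corrupt. This last mechanism has no counterpart in the limit theory. For example, let $Y_t=\mathbf 1\{Z_t\le X_t\}$, where the sequences are independent and Gaussian and satisfy the conditions of Section 2. Let $\operatorname{Var}\bar Z_n\asymp n^{-\alpha_Z}$, $\operatorname{Var}\bar X_n\asymp n^{-\alpha_X}$ and $nb_n\asymp n^{\alpha_0}$. If $\alpha_X<\min(\alpha_0,\alpha_Z)$, then for every $0<\delta<1-g(x)$

$$-\log p_n(\delta)\sim 2C_X\operatorname{Var}(X_0)\,\min\Big(\alpha_0-\alpha_X,\ 1-\frac{\alpha_X}{\alpha_Z}\Big)\,n^{\alpha_X}\log n,\tag{3}$$

with an explicit constant $C_X$. The speed is set by the predictors although $I_2=0$. The constant involves all three exponents and does not involve δ.

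Two of these mechanisms are known for Gaussian fields. Deviations through a shift, at a cost given by a capacity, go back to Bolthausen and Deuschel (1993). A shift of height $\sqrt{\log n}$ is the entropic repulsion of Bolthausen, Deuschel and Zeitouni (1995), which Feldheim, Feldheim and Muirhead (2026) established for a wide class of Gaussian fields conditioned to be positive. Here the process is bivariate and need not be Gaussian, the set to be avoided shrinks, and two memories compete.

We also show that boundedness of the errors matters. For additive Gaussian long-memory errors and an independent i.i.d. design, the speed for small bandwidths is $(nb_n)^{2/(3-\alpha_Z)}$ times a power of $\log n$. Whitening by windowing therefore fails on this scale.

Section 2 lists the assumptions. The results and some examples are in Section 3, and the proofs are in Section 4.

## 2. Definitions and assumptions

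Let $\xi_i=(\varepsilon_i,\eta_i)^{\mathbf T}$ have covariance matrix Σ and correlation ρ. Put $\mathcal A_i=\operatorname{diag}(a_i,c_i)$ and $\mathcal F_t=\sigma(\xi_i,\ i\le t)$. For a small $\chi\in(0,1)$, chosen separately in each proof, let

$$k=\lceil n^\chi\rceil,\qquad R_t=(R_t^Z,R_t^X)=\sum_{i\ge k}\mathcal A_i\xi_{t-i}.$$

The density of $\sum_{i<j}\mathcal A_i\xi_{t-i}$ is denoted by $f_j$, so $f_1$ is the density of $\xi_0$. The point $x$ is fixed and $b=b_n$. We call $t$ a *visit* if $|X_t-x|\le b$. Put

$$V_t=K_t\,(Y_t-g(x)-\delta),\qquad S_n=\sum_{t=1}^nV_t .$$

We take $p_n(\delta)=\mathbb P(S_n>0)$, so samples on which $\hat g_n(x)$ is undefined are not counted.

In the following conditions ν is some positive number.

$\mathcal C_1$: $f_1$ is positive and continuously differentiable, and for some $C$,
$$f_1(\mathbf w)\le Ce^{-|\mathbf w|/C},\qquad|\nabla\log f_1(\mathbf w)|\le C(1+|\mathbf w|)^C.$$

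$\mathcal C_2$: Either $a_i=A_Zi^{-\beta_Z}(1+O(i^{-\nu}))$ with $A_Z\ne0$ and $1/2<\beta_Z<1$, or $a_i=O(i^{-1-\nu})$, in which case we put $\beta_Z=1$. The same holds for $(c_i)$, with constants $A_X,\beta_X$. We write $\alpha_Z=2\beta_Z-1$ and $\alpha_X=2\beta_X-1$.

$\mathcal C_3$: $K$ is a bounded probability density vanishing outside $[-1,1]$, and $nb_n\sim A_0n^{\alpha_0}$ with $A_0>0$ and $0<\alpha_0<1$.

$\mathcal C_4$: $\Psi(0,0)=0$, the function $\bar G(z,y)=g(y)+G(z,y)-g(x)$ is bounded for $y$ near $x$, and
$$\sup_u\int_u^{u+1}|\bar G(z,y)-G(z,x)|\,dz=O(|y-x|^\nu).$$

$\mathcal C_5$: $\eta_0$ has a log-concave density.

Condition $\mathcal C_1$ allows $\varepsilon_0$ and $\eta_0$ to be dependent, and $\mathcal C_2$ covers ARMA and long-memory FARIMA sequences. The equality in $\mathcal C_4$ is the centering of the errors at $x$. The integral form of continuity in $\mathcal C_4$ admits discrete responses. Condition $\mathcal C_5$ is used only in Theorem 2.

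The critical levels are

$$\delta_Z=\sup_u\Psi(u,0),\qquad\delta_X=\sup_v\Psi(0,v),\qquad\delta_*=\sup_{u,v}\Psi(u,v),\qquad\delta_\infty=\operatorname*{ess\,sup}_zG(z,x).$$

They satisfy $0\le\delta_Z,\delta_X\le\delta_*\le\delta_\infty$. We also define

$$F(u,v)=(\Psi(u,v)-\delta)f(x-v),\qquad
\Gamma_\theta(u,v)=\iint\big(1-e^{\theta K(s)(G(z,x)-\delta)}\big)f_\infty(z-u,x-v)\,dz\,ds.$$

These functions are bounded and Lipschitz in $(u,v)$, because $\sup_y\int(f_\infty+|\nabla f_\infty|)(z,y)\,dz<\infty$ by $\mathcal C_1$. Uniformly in $(u,v)$,

$$\Gamma_\theta(u,v)=-\theta F(u,v)+O(\theta^2)f(x-v),\qquad\theta\to0.\tag{4}$$

Finally, for $1/2<\beta<1$ and square integrable $h$ on $(-\infty,1]$, scalar or bivariate as appropriate, let

$$T_\beta h(t)=\int_{-\infty}^t(t-s)^{-\beta}h(s)\,ds\quad(0\le t\le1),\qquad\mathcal E(h)=\frac12\int h^{\mathbf T}\Sigma^{-1}h .$$

## 3. Results

The basic approximation says that, given the remote past, the observations near $x$ follow the stationary law shifted by $R_t$. The error term is relative, which allows us to use it in the tails of $f$.

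Let $\varphi(s,r)$ vanish for $|s|>1$. Assume that for $r$ in bounded sets it is bounded and Lipschitz in $r$, uniformly in $s$. Put

$$\varphi_t=\varphi\big((x-X_t)/b,\ Y_t-g(x)\big),\qquad\Phi(u,v)=\iint\varphi(s,G(z,x))f_\infty(z-u,x-v)\,dz\,ds.$$

**Proposition 1.** *Assume $\mathcal C_1$–$\mathcal C_4$. Then, with a nonrandom $o(1)$,*

$$\big|b^{-1}\mathbb E(\varphi_t\mid\mathcal F_{t-k})-\Phi(R_t)\big|\le o(1)\{f(x-R_t^X)+n^{-4}\}.\tag{5}$$

*For each $\tau>0$ there is $c>0$ such that, for large $n$,*

$$\mathbb P\Big(\Big|\frac1{nb}\sum_{t=1}^n\mathbb E(\varphi_t\mid\mathcal F_{t-1})-\frac1n\sum_{t=1}^n\Phi(R_t)\Big|>\tau\Big)\le2e^{-cn/k}.\tag{6}$$

*Condition $\mathcal C_4$ is not needed if φ does not depend on $r$.*

### 3.1 Speeds which are powers of n

Fix $\alpha\le\min(\alpha_0,\alpha_X)$ and put $\beta=(1+\alpha)/2$. At speed $n^\alpha$, a sequence whose exponent exceeds α cannot be shifted, and one whose exponent is below α can be shifted at no cost.

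Accordingly, for $h=(h_1,h_2)$ define $m_h=(u,v)$ as follows. Let $u=A_ZT_\beta h_1$ if $\alpha_Z=\alpha$, and $u=0$ otherwise. Let $v=A_XT_\beta h_2$ if $\alpha_X=\alpha$, and $v=0$ otherwise. If $\alpha_Z\ge\alpha$, put $F^\circ=F$, $\Gamma^\circ_\theta=\Gamma_\theta$ and $\underline\delta=0$. If $\alpha_Z<\alpha$, put $F^\circ=\sup_uF$, $\Gamma_\theta^\circ=\inf_u\Gamma_\theta$ and $\underline\delta=\delta_Z$. Define

$$J=\begin{cases}\displaystyle\inf_h\Big\{\mathcal E(h)+A_0\sup_{\theta\ge0}\int_0^1\Gamma^\circ_\theta(m_h(t))\,dt\Big\},&\alpha=\alpha_0,\\[2mm]\displaystyle\inf\Big\{\mathcal E(h):\int_0^1F^\circ(m_h(t))\,dt\ge0\Big\},&\alpha<\alpha_0.\end{cases}$$

Let $\bar\delta=\delta_*$ if $\alpha_Z\le\alpha_X$, and $\bar\delta=\delta_X$ otherwise.

**Theorem 1.** *Assume $\mathcal C_1$–$\mathcal C_4$ and one of the following:*

*(a) $\alpha=\alpha_Z<\min(\alpha_0,\alpha_X)$ and $0<\delta<\delta_Z$;*

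*(b) $\alpha=\alpha_0\le\alpha_X$ and $\underline\delta<\delta<\delta_\infty$;*

*(c) $\alpha=\alpha_X<\alpha_0$ and $\underline\delta<\delta<\bar\delta$.*

*Then $0<J<\infty$. If $\alpha_Z<\alpha_X=\alpha$, all limit points of $-n^{-\alpha}\log p_n(\delta)$ lie in $[J,\ J/(1-\rho^2)]$. In every other case*
$$-\log p_n(\delta)\sim Jn^\alpha.$$

If $\alpha_0<\min(\alpha_Z,\alpha_X)$, then $J=A_0\sup_{\theta\ge0}\Gamma_\theta(0,0)$, which is the rate for independent data. So whitening by windowing persists for bounded errors when the bandwidth is small relative to *both* memories.

The exceptional case arises because, for $\rho\ne0$, the cheapest bounded shift of $(X_t)$ causes an unbounded shift of $(Z_t)$. This case is empty if $G(\cdot,x)$ is monotone, since then $\delta_Z=\delta_\infty$.

### 3.2 Repulsion of the predictors

It remains to consider $\alpha_X<\alpha_0$ and $\delta>\bar\delta$. With B the beta function, let

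$$q(y)=\min\{|v|:f(x-v)\le e^{-y}\},\qquad C_X=\frac{\mathrm B(\beta_X,\beta_X)\sin\pi\beta_X}{2\pi A_X^2\,\mathbb E\eta_0^2\;\mathrm B(1-\beta_X,2\beta_X-1)}.$$

**Theorem 2.** *Assume $\mathcal C_1$–$\mathcal C_5$ and $\alpha_X<\alpha_0$. If $\bar\delta<\delta<\delta_\infty$ and $\delta\ne\delta_*$, then*

$$-\log p_n(\delta)\sim C_X\,n^{\alpha_X}q^2(\kappa\log n),\qquad
\kappa=\begin{cases}\min(\alpha_0-\alpha_X,\ 1-\alpha_X/\alpha_Z),&\delta<\delta_*,\\ \alpha_0-\alpha_X,&\delta>\delta_*.\end{cases}\tag{7}$$

*The probability that there is no visit in $[1,n]$ satisfies (7) with $\kappa=\alpha_0-\alpha_X$.*

The two values of κ come from two constructions. In both, the predictors are shifted until the frequency of visits has fallen by the factor $n^{-\kappa}$. In the first, the remaining $n^{\alpha_X}$ visits are removed one at a time and a single bad visit is inserted. In the second, the predictors return for the last $n^{\alpha_X/\alpha_Z}$ steps, and the latent variables are shifted during those steps only.

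Theorems 1 and 2 cover all exponents and all $\delta\in(0,\delta_\infty)\setminus\{\delta_Z,\delta_X,\delta_*\}$:

| Exponents | Speed as δ increases |
|---|---|
| $\alpha_0\le\min(\alpha_Z,\alpha_X)$ | $n^{\alpha_0}$ |
| $\alpha_Z<\alpha_0\le\alpha_X$ | $n^{\alpha_Z}$; above $\delta_Z$, $n^{\alpha_0}$ |
| $\alpha_Z<\alpha_X<\alpha_0$ | $n^{\alpha_Z}$; above $\delta_Z$, $n^{\alpha_X}$; above $\delta_*$, $n^{\alpha_X}q^2(\log n)$ |
| $\alpha_Z=\alpha_X<\alpha_0$ | $n^{\alpha_X}$; above $\delta_*$, $n^{\alpha_X}q^2(\log n)$ |
| $\alpha_X<\min(\alpha_0,\alpha_Z)$ | $n^{\alpha_X}$; above $\delta_X$, $n^{\alpha_X}q^2(\log n)$ |

Lower deviations are obtained by replacing $Y_t$ with $-Y_t$.

### 3.3 Some examples

*Example 1.* If $(Z_t)$ and $(X_t)$ are independent, then $\Psi(u,v)=\mathbb EG(Z_0+u,x)$. Hence $\delta_X=0$ and $\delta_Z=\delta_*$. When $\alpha_X<\min(\alpha_0,\alpha_Z)$, repulsion therefore governs arbitrarily small fixed errors.

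*Example 2.* If $\eta_0$ is normal, then $q^2(y)\sim2y\operatorname{Var}X_0$. Together with Example 1 this gives (3). If $\eta_0$ is standard logistic, then $q(y)\sim y\max_i|c_i|$. Indeed, $f$ is symmetric and log-concave, and its Laplace transform has abscissa of convergence $1/\max_i|c_i|$. The speed is then $n^{\alpha_X}\log^2n$, so the covariances alone do not determine it.

*Example 3.* If the innovations are jointly normal and $r=\operatorname{Cov}(Z_0,X_0)/\operatorname{Var}X_0\ne0$, then $\Psi(u,v)=\Psi(u-rv,0)$. Hence $\delta_Z=\delta_X=\delta_*$. This is the global form of the proportionality of $I_1$ and $I_2$ in Example 3 of Mielniczuk and Wu (2004).

### 3.4 Additive Gaussian errors

When $\alpha_Z<1$, define $D_Z$ by $\operatorname{Var}(Z_1+\dots+Z_n)\sim D_Zn^{2-\alpha_Z}$.

**Theorem 3.** *Assume $\mathcal C_1$–$\mathcal C_3$ with $\alpha_Z<1$. Let $G(z,y)=z$, let $g$ be continuous at $x$, and let $\varepsilon_0$ be normal and independent of $\eta_0$. Suppose that the power series $1/\sum c_iz^i$ has absolutely summable coefficients. If $2\alpha_0/(3-\alpha_Z)<\min(\alpha_Z,\alpha_X)$, then for every $\delta>0$*

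$$-\log p_n(\delta)\sim\frac{3-\alpha_Z}{2-\alpha_Z}\,\ell_n\log\frac1{b_n},\qquad
\ell_n=\left(\frac{(2-\alpha_Z)\,(\delta f(x)nb_n)^2}{2D_Z\|K\|_\infty^2\log(1/b_n)}\right)^{1/(3-\alpha_Z)}.$$

The condition on the exponents holds whenever $\alpha_0\le\min(\alpha_Z,\alpha_X)$, and the speed is smaller than $nb_n$ by a power of $n$. The rate is attained by a run of $\ell_n$ consecutive visits during which $Z_t$ is very large. Whitening by windowing relies on the visits being far apart in time, and such a run defeats it.

## 4. Auxiliary lemmas and proofs

The letters $c,C$ denote positive constants which may change from line to line. An event is *negligible at speed* $w_n$ if $w_n^{-1}\log$ of its probability tends to $-\infty$.

We use three elementary facts. First, by $\mathcal C_1$,

$$\mathbb E\big(e^{c|\xi_t|}\mathbf 1\{t\text{ is a visit}\}\mid\mathcal F_{t-1}\big)\le Cb.\tag{8}$$

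Second, martingale differences $\zeta_j$ with $\mathbb E(e^{c|\zeta_j|}\mid\mathcal F_{j-1})\le C$ satisfy Bernstein's inequality

$$\mathbb P\Big(\Big|\sum d_j\zeta_j\Big|>y\Big)\le2\exp\Big\{-c\min\Big(\frac{y^2}{\sum d_j^2},\frac y{\max|d_j|}\Big)\Big\}.\tag{9}$$

In particular, any part of the series for $Z_t$ with lags at least $d$ exceeds $y$ in modulus with probability at most $2\exp\{-cd^{\alpha_Z}\min(y,y^2)\}$. The same holds for $X_t$ with $\alpha_X$.

Third, for bounded adapted $U_t$,

$$\mathbb P\Big(\sum_{t=1}^nU_t\ge\sum_{t=1}^n\log\mathbb E(e^{U_t}\mid\mathcal F_{t-k})+ky\Big)\le e^{-y}.\tag{10}$$

Indeed, the product of $e^{U_t}/\mathbb E(e^{U_t}\mid\mathcal F_{t-k})$ over a residue class modulo $k$ has mean one. Apply Hölder's inequality to the $k$ classes and then Markov's inequality.

**Proof of Proposition 1.** Considering $|\mathbf w|\le\log^2n$ and $|\mathbf w|>\log^2n$ separately, we obtain from $\mathcal C_1$
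$$|\nabla f_1(\mathbf w)|\le\Lambda f_1(\mathbf w)+n^{-5}e^{-c|\mathbf w|},\qquad\Lambda=(\log n)^C.$$
Each $f_j$, $j\le\infty$, is a mixture of translates of $f_1$. Writing $\bar f_j(y)=\int f_j(z,y)\,dz+n^{-4}$, we therefore have

$$\int|\nabla f_j(z,y)|\,dz\le\Lambda\bar f_j(y).\tag{11}$$

Thus $\log\bar f_j$ is Λ-Lipschitz. Integrating (11) along a segment gives

$$\int\big|f_j((z,y)+\mathbf w)-f_j(z,y)\big|\,dz\le2\Lambda|\mathbf w|\,\bar f_j(y),\qquad\Lambda|\mathbf w|\le1/2.\tag{12}$$

Now $f_\infty=\mathbb Ef_k(\cdot-R_0)$, and $\mathbb P(|R_0|>\Lambda^{-2})=o(n^{-4})$ by (9). Since $\bar f_k$ is bounded, (12) yields $\int|f_\infty-f_k|(z,y)\,dz=o(1)\bar f_k(y)$ uniformly in $y$. In particular $\bar f_k/\bar f_\infty\to1$ uniformly.

On $\{R_t=(u,v)\}$,
$$b^{-1}\mathbb E(\varphi_t\mid\mathcal F_{t-k})=\iint\varphi\big(s,\bar G(z,x-bs)\big)f_k(z-u,x-bs-v)\,dz\,ds.$$
By the preceding bounds, replacing the density with $f_\infty(z-u,x-v)$ costs $o(1)\bar f_\infty(x-v)$. By $\mathcal C_4$ and (11), replacing $\bar G(z,x-bs)$ with $G(z,x)$ then costs at most
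$$Cb^\nu\sum_{j\in\mathbb Z}\sup_{j\le z\le j+1}f_\infty(z,x-v)\le Cb^\nu\int(f_\infty+|\nabla f_\infty|)(z,x-v)\,dz=o(1)\bar f_\infty(x-v).$$
This proves (5).

The variables $b^{-1}\mathbb E(\varphi_t\mid\mathcal F_{t-1})$ are bounded by (8). Applying (10) to small positive and negative multiples of them, and using Hoeffding's lemma and (5), gives (6). ◊

For $\theta\ge0$ put
$$M_\theta=\exp\Big\{\theta S_n+\sum_{t=1}^n\mathbb E(1-e^{\theta V_t}\mid\mathcal F_{t-1})\Big\}.$$
Then $M_0=1$ and $\mathbb EM_\theta\le1$. Under $\mathcal C_4$, (8) gives $\mathbb EM_\theta^2\le e^{Cnb}$.

**Lemma 1.** *Assume $\mathcal C_1$–$\mathcal C_3$. Let $0<\alpha\le\min(\alpha_0,\alpha_X)$, $1\le q_n=O(\log n)$ and $w_n=n^\alpha q_n^2$. Let $\tilde R(t)=R_{\lceil nt\rceil}/q_n$, with the first coordinate replaced by zero if $\alpha_Z<\alpha$. Then $\mathcal I(m)=\inf\{\mathcal E(h):m_h=m\}$ has compact level sets in $L^1([0,1];\mathbb R^2)$, and for closed $O$*

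$$\limsup w_n^{-1}\log\mathbb E(M_\theta;\ \tilde R\in O)\le-\inf_O\mathcal I.\tag{13}$$

*Here $\theta=0$; any fixed $\theta\ge0$ is allowed if $\alpha=\alpha_0$ and $\mathcal C_4$ holds.*

**Proof of Lemma 1.** Let $\Theta_n(t,s)=n^\beta\mathcal A_i\mathbf 1\{i\ge k\}$, where $i=\lceil nt\rceil-\lceil ns\rceil$ and the first diagonal entry is replaced by zero if $\alpha_Z<\alpha$. Then
$$\tilde R(t)=(nw_n)^{-1/2}\sum_j\Theta_n(t,j/n)\xi_j.$$
Let Θ be the kernel of $h\mapsto m_h$, and use the norm $\|\Theta\|_*^2=\int_{-\infty}^1(\int_0^1|\Theta(t,s)|\,dt)^2ds$. We have $\Theta_n\to\Theta$ pointwise and $|\Theta_n|\le C(t-s)_+^{-\beta}$. The majorant has finite norm, so $\|\Theta_n-\Theta\|_*\to0$.

Let $\Pi_r$ denote averaging in $t$ over $r$ equal intervals. By dominated convergence, $e_r=\|(1-\Pi_r)\Theta\|_*\to0$. Since $\|(1-\Pi_r)m_h\|_1\le e_r\|h\|_2$, the operator $h\mapsto m_h$ is compact. Hence so are the level sets of $\mathcal I$.

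Put $\Delta=\|(1-\Pi_r)\tilde R\|_1$. Its mean is at most $2\mathbb E|R_0|\to0$. As in Yurinskii (1974), the martingale differences of Δ are bounded by $d_j(|\xi_j|+\mathbb E|\xi_j|)$, where
$$\sum d_j^2=w_n^{-1}\|(1-\Pi_r)\Theta_n\|_*^2,\qquad\max d_j\le C(nw_n)^{-1/2}.$$
By (9), for every $\tau>0$,

$$\lim_{r\to\infty}\limsup_nw_n^{-1}\log\mathbb E(M_\theta;\ \Delta>\tau)=-\infty.\tag{14}$$

For $\theta>0$ we have also used the Cauchy–Schwarz inequality and $nb=O(w_n)$.

Let λ be a step function on the same partition. Then $w_n\int\lambda^{\mathbf T}\tilde R=\sum_j\lambda_j^{\mathbf T}\xi_j$ with $\max|\lambda_j|=O(\sqrt{w_n/n})\to0$. By (8) and $1+y\le e^y$,
$$\mathbb E(e^{\theta V_j+\lambda_j^{\mathbf T}\xi_j}\mid\mathcal F_{j-1})\le\exp\Big\{\frac{1+o(1)}2\lambda_j^{\mathbf T}\Sigma\lambda_j+\mathbb E(e^{\theta V_j}-1\mid\mathcal F_{j-1})+O(\theta b|\lambda_j|)\Big\},$$
where the terms with θ are absent for $j\le0$. Consequently
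$$\limsup w_n^{-1}\log\mathbb E\big(M_\theta e^{w_n\int\lambda^{\mathbf T}\tilde R}\big)\le\sup_h\Big\{\int\lambda^{\mathbf T}m_h-\mathcal E(h)\Big\}.$$
The finite-dimensional Chernoff bound now gives the upper bound for $\Pi_r\tilde R$ on closed sets, with rate $\inf\{\mathcal E(h):\Pi_rm_h=\cdot\,\}$.

If $L<\inf_O\mathcal I$, the compact set $\{\mathcal I\le L\}$ is at distance greater than $2\tau$ from $O$, for some $\tau>0$. For large $r$ its image under $\Pi_r$ misses the closed τ-neighborhood of $O$. Together with (14), this proves (13). ◊

The lower bounds use a change of measure which reweights the visits and prescribes the conditional means of the innovations exactly. Let $\psi(l)=l\log l-l+1$.

**Lemma 2.** *Assume $\mathcal C_1$–$\mathcal C_3$. Let $\mu_j\in\mathbb R^2$, $j\le n$, be nonrandom, with finitely many nonzero and $\bar\mu=\max|\mu_j|=o(1/\log n)$. Let $\omega_j\in[0,C]$ be adapted and equal to one unless $j$ is a visit in $[1,n]$. There is a probability $\mathbb Q$ with density $\prod_jL_j$, where $L_j$ is adapted and $\mathbb E(L_j\mid\mathcal F_{j-1})=1$, such that:*

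*(i) $L_j=\omega_j$ at visits, and $L_j=1+O((\bar\mu+b)\log n)$ otherwise;*

*(ii) $\mathbb E_{\mathbb Q}(\xi_j\mid\mathcal F_{j-1})=\mu_j$, and $\max_{t\le n}\mathbb Q(|R_t-\bar R_t|>\tau)=o(n^{-4})$ for each $\tau>0$, where $\bar R_t=\sum_{i\ge k}\mathcal A_i\mu_{t-i}$;*

*(iii) the relative entropy $\mathcal H$ of $\mathbb Q$ with respect to $\mathbb P$ satisfies*
$$\mathcal H\le(1+o(1))\Big\{\frac12\sum_j\mu_j^{\mathbf T}\Sigma^{-1}\mu_j+\mathbb E_{\mathbb Q}\sum_{t=1}^n\mathbb E(\psi(\omega_t)\mid\mathcal F_{t-1})\Big\}.$$

**Proof of Lemma 2.** Let $\zeta_j=(1,\xi_j)\in\mathbb R^3$ and $\zeta_j'=\zeta_j\mathbf 1\{|\xi_j|\le\log n,\ |X_j-x|>b\}$. By (8), $D_j=\mathbb E(\zeta_j'\zeta_j'^{\mathbf T}\mid\mathcal F_{j-1})$ tends uniformly to $\operatorname{diag}(1,\Sigma)$. Put
$$e_j=\mathbb E((\omega_j-1)\zeta_j\mid\mathcal F_{j-1}),\qquad\lambda_j=(0,\mu_j)-e_j,\qquad L_j=\omega_j+\lambda_j^{\mathbf T}D_j^{-1}\zeta_j'.$$
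Then $\mathbb E(L_j\zeta_j\mid\mathcal F_{j-1})=(1,\mu_j)$. Since $e_j=O(b)$, we get (i) and $0\le L_j\le C$. Hence (9) applies under $\mathbb Q$ to $\xi_j-\mu_j$, which proves (ii).

Taylor's formula gives
$$\mathbb E(\psi(L_j)\mid\mathcal F_{j-1})=\mathbb E(\psi(\omega_j)\mid\mathcal F_{j-1})+\tfrac12(1+o(1))\lambda_j^{\mathbf T}D_j^{-1}\lambda_j.$$
By the Cauchy–Schwarz inequality, (8), and $(l-1)^2\le C\psi(l)$ on bounded sets, $|e_j|^2\le Cb\,\mathbb E(\psi(\omega_j)\mid\mathcal F_{j-1})$. Now use $|y+y'|^2\le(1+b^{1/2})|y|^2+(1+b^{-1/2})|y'|^2$ and $\mathcal H=\sum_j\mathbb E_{\mathbb Q}\mathbb E(\psi(L_j)\mid\mathcal F_{j-1})$. ◊

Lemma 2 will be combined with the standard inequality

$$\mathbb Q(A)\log\big(1/\mathbb P(A)\big)\le\mathcal H+\log2.\tag{15}$$

**Proof of Theorem 1.** The beta integral shows that

$$T_\beta\Big[\frac{\sin\pi\beta}\pi\big\{(\cdot-t_0)_+^{\beta-1}-(\cdot-t_0-r)_+^{\beta-1}\big\}\Big]=\mathbf 1_{(t_0,t_0+r]},\tag{16}$$

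and the function in brackets has $L^2$ norm $O(r^{\beta-1/2})$.

In cases (a) and (c), (16) and the restriction on δ give a constant profile $m^*=m_h$ with $F^\circ(m^*)>0$. Thus $J<\infty$. In case (b), finiteness follows from $\Gamma_\theta\le2\sup f$.

In all cases $F^\circ(0)=(\underline\delta-\delta)f(x)<0$. By continuity, $\int F^\circ(m_h)\le-c$ when $\mathcal E(h)$ is small. Together with (4), this gives $J>0$.

Take $q_n=1$ and $\chi<1-\alpha$. The events in (6) are then negligible at speed $n^\alpha$.

*Upper bound.* By (6), for closed $O$, $\theta\ge0$ and $\tau>0$,

$$\mathbb P(S_n>0,\tilde R\in O)\le\exp\Big\{-nb\Big(\inf_{m\in O}\int\Gamma_\theta^\circ(m)-\tau\Big)\Big\}\,\mathbb E(M_\theta;\tilde R\in O)+2e^{-cn/k}.\tag{17}$$

Let $\alpha=\alpha_0$. For each $m\in\{\mathcal I\le J\}$, lower semicontinuity provides θ and a closed ball $O$ centered at $m$ with
$$\inf_O\mathcal I+A_0\inf_O\int\Gamma_\theta^\circ\ge J-\tau.$$
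Cover $\{\mathcal I\le J\}$ by the interiors of finitely many such balls. Apply (17) and (13) to each ball, and (13) with $\theta=0$ to the complement of the cover. Letting $\tau\downarrow0$ gives $\limsup n^{-\alpha}\log p_n\le-J$.

Let $\alpha<\alpha_0$, and take $O=\{\int F^\circ(m)\le-\tau'\}$ with $\tau'>0$. By (4), for small θ and τ the right side of (17) is at most $e^{-cnb}+2e^{-cn/k}$, which is negligible. Apply (13) to $\{\int F^\circ(m)\ge-\tau'\}$ and let $\tau'\downarrow0$. Compactness of the level sets again gives the bound $-J$.

*Choice of a profile.* Fix $\tau>0$ and a nearly optimal $h$. If $\alpha_Z<\alpha<\alpha_X$, take $h=0$, which is optimal. If $\alpha_Z<\alpha=\alpha_X$, replace $h_1$ by zero. This leaves $m_h$ unchanged and multiplies $\mathcal E(h)$ by at most $1/(1-\rho^2)$. It is the only source of that factor.

If $\alpha<\alpha_0$, we may assume that $\int F^\circ(m_h)>0$. Indeed, if the integral is zero, take a Lebesgue point $t_0\in(0,1)$ of $m_h$ with $F^\circ(m_h(t_0))\le0$. Add $(m^*-m_h(t_0))\mathbf 1_{(t_0,t_0+r]}$ to $m_h$. The integral grows by at least $rF^\circ(m^*)+o(r)$, while by (16) the change in $h$ tends to zero with $r$.

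If $\alpha_Z\ge\alpha$, put $m=m_h$. If $\alpha_Z<\alpha$, obtain $m$ from $m_h=(0,v)$ by inserting a measurable first coordinate $u$. We claim that in either case we can arrange

$$\int F(m)>0\quad(\alpha<\alpha_0),\qquad\sup_{\theta\ge0}\int\Gamma_\theta(m)<\sup_{\theta\ge0}\int\Gamma^\circ_\theta(m_h)+\tau\quad(\alpha=\alpha_0).\tag{18}$$

Only the case $\alpha_Z<\alpha$ needs proof, and there the first inequality follows by measurable selection.

For the second, let $\gamma_u(\theta)=\int\Gamma_\theta(u,v)$. This function is concave, and it tends to $-\infty$ as $\theta\to\infty$ because $\delta<\delta_\infty$. Let $L>\sup_{\theta\ge0}\int\Gamma_\theta^\circ(m_h)$. The compact intervals $\{\theta\ge0:\gamma_u(\theta)\ge L\}$ have empty intersection, so two of them, corresponding to $u_1$ and $u_2$, are disjoint. By separation of convex sets in the plane, some convex combination of $\gamma_{u_1}$ and $\gamma_{u_2}$ is at most $L$ on $[0,\infty)$. Alternating between $u_1$ and $u_2$ on finer and finer partitions gives functions $\gamma_u$ which converge pointwise to this combination. By concavity their suprema converge too. This proves (18).

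The left sides in (18) are continuous under convergence of $m$ in measure. Hence we may take $h$ continuous with compact support. If $\alpha_Z<\alpha$, then by (16) we may also take $u=A_ZT_{\beta_Z}h_0$ with $h_0$ continuous and compactly supported. Otherwise put $h_0=0$.

*Lower bound.* Let $\gamma(\theta)=\int\Gamma_\theta(m)$. If $\alpha<\alpha_0$, take $\theta=0$, so that $\gamma'(\theta)=-\int F(m)<0$. If $\alpha=\alpha_0$, take θ slightly larger than the maximizer of the strictly concave function γ on $[0,\infty)$. Then $\gamma'(\theta)<0$ and $\gamma(\theta)-\theta\gamma'(\theta)<\sup_{[0,\infty)}\gamma+\tau$.

Apply Lemma 2 with
$$\omega_t=e^{\theta V_t},\qquad\mu_j=n^{\beta-1}h(j/n)+n^{\beta_Z-1}(h_0(j/n),0).$$
Then $\frac12\sum\mu_j^{\mathbf T}\Sigma^{-1}\mu_j=n^\alpha(\mathcal E(h)+o(1))$, and $\bar R_{\lceil nt\rceil}\to m(t)$ by dominated convergence. Also $\mathcal H=O(n^\alpha)$ by (8). Thus, by (15), the events in (6) have $\mathbb Q$-probability tending to zero. It follows that
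$$\frac1{nb}\sum_t\mathbb E(\varphi_t\mid\mathcal F_{t-1})\to\int\Phi(m)$$
boundedly and in $\mathbb Q$-probability.

The choice $\varphi_t=\psi(e^{\theta V_t})$ gives
$$\mathcal H\le n^\alpha\{\mathcal E(h)+A_0(\gamma(\theta)-\theta\gamma'(\theta))+o(1)\}.$$
The choice $\varphi_t=V_te^{\theta V_t}$ gives $(nb)^{-1}\sum\mathbb E_{\mathbb Q}(V_t\mid\mathcal F_{t-1})\to-\gamma'(\theta)>0$. The martingale part of $S_n$ under $\mathbb Q$ has variance $O(nb)$, so $\mathbb Q(S_n>0)\to1$. Apply (15) and let $\tau\downarrow0$. ◊

The next lemma limits the time for which the latent variables can be shifted.

**Lemma 3.** *Assume $\mathcal C_1$–$\mathcal C_2$. Let $N$ be the number of $t\in[1,n]$ with $|R_t^Z|>k^{-\alpha_Z/4}$. Let $0<\alpha<\alpha_Z$ and $\ell=n^{(\alpha+2\chi)/\alpha_Z}$, with χ so small that $\ell\le n$. Then $\mathbb P(N>\ell)\le\exp(-n^{\alpha+\chi})$ for large $n$.*

**Proof of Lemma 3.** Split $R_t^Z$ into pieces with lags in $[d,2d)$, for $d=k,2k,4k,\ldots\le\ell$, and a last piece whose lags exceed $\ell$. There are $r=O(\log n)$ pieces. Put $y=k^{-\alpha_Z/4}/r$. If $N>\ell$, then some piece exceeds $y$ in modulus at more than $\ell/r$ times.

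For the last piece, (9) bounds the probability of this by $2n\exp(-cy^2\ell^{\alpha_Z})$.

For the piece with index $d$, we can select $s=\lceil\ell/(rd)\rceil$ of these times at mutual distances at least $d$. Its values at such times are independent. Since $y^2d^{\alpha_Z}/\log n\to\infty$, the probability is at most
$$\big(2ne^{-cy^2d^{\alpha_Z}}\big)^s\le\exp(-c'y^2d^{\alpha_Z-1}\ell/r)\le\exp(-c'y^2\ell^{\alpha_Z}/r).$$
Finally, $y^2\ell^{\alpha_Z}/r\ge cn^{\alpha+3\chi/2}/\log^3n$. ◊

**Lemma 4.** *Let $\beta=\beta_X<1$, let ϖ be the Beta$(\beta,\beta)$ density, and put $\mathrm{cap}=2A_X^2\,\mathbb E\eta_0^2\,C_X$. Then*
$$\int_0^1|T_\beta h|\,\varpi\le\|h\|_2/\sqrt{\mathrm{cap}}$$
*for all $h\in L^2$. For each $\tau>0$ there is a bounded, compactly supported $h$ with $T_\beta h\ge1+\tau$ on $[0,1]$ and $\|h\|_2^2\le(1+2\tau)^2\mathrm{cap}$.*

**Proof of Lemma 4.** We use the classical identity for the equilibrium measure of an interval,
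$$\int_0^1|t-s|^{1-2\beta}(s(1-s))^{\beta-1}ds=\frac\pi{\sin\pi\beta},\qquad0\le t\le1;$$
see, for example, Norros, Valkeila and Virtamo (1999). The kernel of $T_\beta T_\beta^*$ is $\mathrm B(1-\beta,2\beta-1)|t-s|^{1-2\beta}$. Hence $T_\beta T_\beta^*\varpi=1/\mathrm{cap}$ on $[0,1]$, and $\|T_\beta^*\varpi\|_2^2=1/\mathrm{cap}$. The first claim follows from $|T_\beta h|\le T_\beta|h|$ and the Cauchy–Schwarz inequality.

For the second, let $h^{(j)}=\min(\mathrm{cap}\cdot T_\beta^*\varpi,\ j)\mathbf 1_{[-j,1]}$. Since $h^{(j)}$ is bounded, $T_\beta h^{(j)}$ is Hölder continuous of order $1-\beta$. These functions increase to one, uniformly by Dini's theorem. Take $h=(1+2\tau)h^{(j)}$ with $j$ large. ◊

**Proof of Theorem 2.** Write $\alpha=\alpha_X$ and $\beta=\beta_X$. By $\mathcal C_5$, the positive density $f$ is log-concave. On $y>-\log f(x)$, the function $q$ is therefore the minimum of two concave functions increasing to infinity. It follows that $q(y)=O(y)$ and $\limsup_{y\to\infty}q(\lambda y)/q(y)\le\lambda$ for $\lambda\ge1$. So it suffices to prove each bound with κ replaced by an arbitrarily close $\kappa'\in(0,1)$. Put $q_n=q(\kappa'\log n)$ and $w_n=n^\alpha q_n^2$.

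*Upper bound.* Let $\kappa'<\kappa$. If $\delta>\delta_*$, call no time exceptional and put $\ell=0$. If $\delta<\delta_*$, then $\alpha_Z>\alpha$ and $\delta>\delta_X$. In this case call $t$ exceptional if it is counted in Lemma 3, and take $\ell$ from that lemma.

By (12) and the definition of $\delta_*$ or $\delta_X$, at nonexceptional times
$$F(R_t)\le-cf(x-R_t^X)+n^{-4}.$$
By (4) and (5), for a small fixed $\theta>0$ and all $t$,
$$\mathbb E(e^{\theta V_t}-1\mid\mathcal F_{t-k})\le-cbf(x-R_t^X)+Cb\,\mathbf 1\{t\text{ is exceptional}\}+n^{-4}.$$
Apply (10) with $y=n^{\alpha+\chi}$, and Lemma 3. Outside an event negligible at speed $w_n$, the inequality $S_n\ge0$ implies
$$\frac1n\sum_{t=1}^nf(x-R_t^X)\le C\big(\ell/n+n^{\alpha-\alpha_0+2\chi}\big)=o(n^{-\kappa'}),$$
provided χ is small. The proportion of times with $|R_t^X|<q_n$ then tends to zero. Thus, for each $\tau>0$ and large $n$, $\tilde R$ belongs to the closed set
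$$\Big\{(u,v):\int\min(|v|,1)\,\varpi\ge1-\tau\Big\}.$$
Since $\mathcal E(h)\ge\|h_2\|_2^2/(2\mathbb E\eta_0^2)$, Lemma 4 shows that $\mathcal I\ge(1-\tau)^2C_X$ on this set. Lemma 1 gives the upper bound. For the event that there is no visit, use the same argument with $V_t=-\mathbf 1\{t\text{ is a visit}\}$ and $\ell=0$.

*The main shift.* Now let $\kappa'>\kappa$. By log-concavity there is a sign $\varsigma=\varsigma_n$ such that $f(x-v)\le n^{-\kappa'}$ whenever $\varsigma v\ge q_n$. With $h$ from Lemma 4, put
$$\mu_j=\frac{\varsigma q_nn^{\beta}}{A_X}\Big(\int_{(j-1)/n}^{j/n}h\Big)\Big(\frac{\Sigma_{12}}{\Sigma_{22}},\,1\Big).$$
Then $\frac12\sum\mu_j^{\mathbf T}\Sigma^{-1}\mu_j\le(1+2\tau)^2C_Xw_n$. We may assume $\nu<1-\beta$. Condition $\mathcal C_2$ gives, uniformly in $1\le t\le n$,

$$\bar R_t^X=\varsigma q_n\big\{T_\beta h(t/n)+O((k/n)^{1-\beta}+n^{-\nu})\big\},\qquad\bar R_t^Z=O(q_nn^{\beta-\beta_Z}).\tag{19}$$

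Each construction below adds to $(\mu_j)$ a sequence with sum of squares $o(w_n)$, and uses weights $\omega_t\le1$. In each, $\bar\mu\le n^{-c}$ with $c$ independent of χ. Choose χ so small that $k(\bar\mu+b)\log n\to0$. A product of $k$ consecutive factors $L_j$ is then at most $1+o(1)$, and it equals $1+o(1)$ if $\omega\equiv1$. Conditioning on $\mathcal F_{t-k}$, and using (5) and Lemma 2(ii), we obtain

$$\mathbb E_{\mathbb Q}\,\mathbb P(t\text{ is a visit}\mid\mathcal F_{t-1})\le Cbn^{-\kappa'}\qquad\text{whenever }\varsigma\bar R_t^X\ge q_n+1.\tag{20}$$

*Lower bound when $\kappa=\alpha_0-\alpha$.* If $\alpha_Z>\alpha$, then $\bar R_n^Z=o(1)$ by (19). If $\alpha_Z\le\alpha$, add a constant to the first coordinates of the last $l=\lfloor n/\log n\rfloor$ vectors $\mu_j$, chosen so that $\bar R_n^Z=0$. This constant is $O(q_nn^{\beta-\beta_Z}l^{\beta_Z-1})$. The added sum of squares is therefore $O(w_n(l/n)^{\alpha_Z})=o(w_n)$.

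Take $\omega_t=\mathbf 1\{|X_t-x|>b\}$. Under $\mathbb Q$ there is no visit in $[1,n]$. Since $\psi(0)=1$, (20) bounds the second term in Lemma 2(iii) by $Cn^{\alpha_0-\kappa'}=o(w_n)$. Thus
$$\mathcal H\le((1+2\tau)^2C_X+o(1))w_n.$$
By (15), this proves the last assertion of the theorem.

Let $A\in\mathcal F_{n-1}$ be the event that there is no visit in $[1,n-1]$ and $|\sum_{i\ge1}\mathcal A_i\xi_{n-i}|\le\log^2n$. Under $\mathbb Q$ this sum has mean $O(\log n)$ and bounded variance. Hence $\mathbb Q(A)\to1$, and (15) gives the same lower bound for $\mathbb P(A)$.

By $\mathcal C_4$ and $\delta<\delta_\infty$, the points $(z,y)$ with $|z|\le C$, $K((x-y)/b)>0$ and $\bar G(z,y)>\delta$ form a set of area at least $cb$. By $\mathcal C_1$, $f_1(\mathbf w)\ge\exp\{-(\log n)^C\}$ for $|\mathbf w|\le2\log^2n$. Therefore, on $A$,
$$\mathbb P(V_n>0\mid\mathcal F_{n-1})\ge cb\exp\{-(\log n)^C\}=e^{-o(w_n)}.$$
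Since $S_n=V_n$ on $A$, the lower bound follows.

*Lower bound when $\kappa=1-\alpha/\alpha_Z<\alpha_0-\alpha$.* Here $\alpha<\alpha_Z<1$ and $\delta<\delta_*$. Choose $m^*=(u^*,v^*)$ with $F(m^*)>0$, and let $l=\lfloor n^{1-\kappa}\rfloor$. Note that $lb\ge n^\alpha$ for large $n$. Decrease χ so that $k\le\sqrt l$ and $k=o(lb)$.

By (19) and the Hölder continuity of $T_\beta h$, the main shift gives $\bar R_t=(0,v_n)+o(1)$ for $n-l<t\le n$, where $v_n=\varsigma q_nT_\beta h(1)$. For $\sqrt l<j\le l$, add to $\mu_{n-l+j}$ the vector
$$\Big(\frac{u^*\sin\pi\beta_Z}{\pi A_Z}\,j^{\beta_Z-1},\ \ \frac{(v^*-v_n)\sin\pi\beta}{\pi A_X}\,j^{\beta-1}\Big).$$
The added sum of squares is $O(l^{\alpha_Z}+q_n^2l^\alpha)=o(w_n)$. Comparison with the beta integral gives, uniformly for $l^{3/4}\le r\le l$,
$$\sum_{\sqrt l<j\le r-k}c_{r-j}\,j^{\beta-1}=\frac{\pi A_X}{\sin\pi\beta}+O(n^{-c}),$$
and likewise for $(a_i)$. Thus $\bar R_t=m^*+o(1)$ for $t\ge n-l+l^{3/4}$, while $\bar R_t$ is unchanged for $t\le n-l$.

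Take $\omega\equiv1$. By (20) and (8), the times $t<n-l+l^{3/4}$ contribute $O(n^{1-\kappa'}b+l^{3/4}b)=o(lb)$ to $\mathbb E_{\mathbb Q}\sum|V_t|$. At the remaining times, (5) gives
$$\mathbb E_{\mathbb Q}(V_t\mid\mathcal F_{t-k})=b\{F(R_t)+o(1)\}.$$
The sum of $V_t-\mathbb E_{\mathbb Q}(V_t\mid\mathcal F_{t-k})$ over these times has variance $O(klb)=o((lb)^2)$. Hence $S_n/(lb)\to F(m^*)>0$ in $\mathbb Q$-probability. Lemma 2(iii) and (15) complete the proof. ◊

**Proof of Theorem 3.** Put $p=2-\alpha_Z$, $\ell=\lceil\ell_n\rceil$, $w_n=\ell\log(1/b)$ and $y_n=\delta f(x)nb$. Negligibility refers to the speed $w_n$. By the definition of $\ell_n$, for $\lambda>0$,

$$\frac{y_n^2}{2\|K\|_\infty^2D_Z(\lambda\ell)^p}\sim\frac{\lambda^{-p}}p\,w_n.\tag{21}$$

We must show that $-\log p_n\sim(1+1/p)w_n$. Note that $1+1/p=\min_{\lambda>0}(\lambda+\lambda^{-p}/p)$.

Choose α with $2\alpha_0/(3-\alpha_Z)<\alpha<\min(\alpha_0,\alpha_X,\alpha_Z)$, so that $w_n=o(n^\alpha)$. By Lemma 1, the event $n^{-1}\sum|R_t^X|\ge\tau$ is negligible for each $\tau>0$. Apply (5) and (10) to $\pm\theta K_t$, with θ small, $y=n^\alpha$ and $\chi<\alpha_0-\alpha$. This shows that the event $|\sum K_t/(nb)-f(x)|>\tau$ is negligible too. Since $g$ is continuous at $x$, it remains to estimate
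$$\mathbb P\Big(\sum K_tZ_t>(1\pm\tau)y_n\Big).$$
Given the design, this sum is centered normal with variance $\mathcal V=\sum_{s,t}K_sK_t\,r(s-t)$, where $r(j)=\operatorname{Cov}(Z_0,Z_j)\sim c|j|^{-\alpha_Z}$.

*Lower bound.* By (9), with probability at least $1/2$ the variables $X_{t,0}=\mathbb E(X_t\mid\mathcal F_0)$, $t\ge1$, are all bounded by some constant. If $\pi_i$ are the coefficients of $1/\sum c_iz^i$, then
$$\eta_t=\sum_{i<t}\pi_i(X_{t-i}-X_{t-i,0}).$$
This change of variables has Jacobian one. On the event just described, the conditional density of $(X_1,\dots,X_\ell)$ given $\mathcal F_0$ is therefore at least $c^\ell$ on $[x-1,x+1]^\ell$. Hence
$$\mathbb P\big(K_t\ge(1-\tau)\|K\|_\infty,\ 1\le t\le\ell\big)\ge\tfrac12(cb)^\ell=e^{-(1+o(1))w_n}.$$
Since $r$ takes only finitely many negative values, on this event
$$\mathcal V\ge(1-\tau)^2\|K\|_\infty^2\operatorname{Var}(Z_1+\dots+Z_\ell)-C\sum K_t.$$
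Outside a negligible event, the last term is $O(nb)=o(\ell^p)$. The normal tail estimate and (21) with $\lambda=1$ give the lower bound.

*Upper bound.* Divide $[1,n]$ into consecutive blocks of length $L$. Let $N(L,d)$ be the total number of visits in those blocks which contain at least $d$ visits. By (8), given the past, a block contains at least $j$ visits with probability at most $(C_0Lb/2j)^j$, for a suitable constant $C_0$.

Suppose that $d\ge\max(2\log n,\ C_0Lb)$, and put $e^\theta=d/(C_0Lb)$. The contribution of one block to $N(L,d)$ then has conditional exponential moment of order θ at most $1+\sum_{j\ge d}2^{-j}\le1+2/n$. Thus

$$\mathbb P(N(L,d)>y)\le e^2(C_0Lb/d)^y.\tag{22}$$

For small χ, let $L_0=\lceil\ell n^\chi\rceil$ and $d_0=\ell n^{-\chi}$. Call the visits counted by $N_0=N(L_0,d_0)$ *clustered*. By (22),

$$\mathbb P(N_0>\lambda\ell)\le\exp\Big\{-\Big(1-\frac{2\chi}{1-\alpha_0}+o(1)\Big)\lambda w_n\Big\}.\tag{23}$$

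Let $r^*(j)=\sup_{i\ge|j|}|r(i)|$, so that $r^*(j)\sim r(j)$. The $i$th and $j$th clustered visits are at least $|i-j|$ apart. If $N_0\le\lambda\ell$, the clustered part of $\sum K_tZ_t$ therefore has conditional variance at most

$$\|K\|_\infty^2\sum_{1\le i,j\le\lambda\ell}r^*(i-j)\sim\|K\|_\infty^2D_Z(\lambda\ell)^p.\tag{24}$$

We next show that the other visits contribute conditional variance $o(\ell^p)$, outside a negligible event. For dyadic $L\le2n$ put $d_L=eC_0Lb+2\log n$, and let $z_n=w_n\log n$. By (22), we may assume that $N(L,d_L)\le z_n$ for all these $L$. In particular, there are $O(nb)$ visits in all.

Let $n_B$ count the unclustered visits in a block $B$. Grouping pairs of visits by their distance bounds the variance in question by
$$C\sum_LL^{-\alpha_Z}\sum_Bn_B^2,$$
where the inner sum is over the blocks of length $L$. Blocks with fewer than $d_L$ visits contribute at most $Cd_Lnb$ to the inner sum. The other blocks contribute at most $z_n\min(L,2d_0)$ if $L\le L_0$, and at most $z_n^2$ if $L>L_0$. The variance is therefore at most
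$$C\big\{(nb)^2n^{-\alpha_Z}+nb\log n+z_nd_0^{1-\alpha_Z}+z_n^2L_0^{-\alpha_Z}\big\}.$$
Each term is $o(\ell^p)$, because $\ell^p\asymp(nb)^2/w_n$, $w_n=o(n^\alpha)$ and $z_n=O(\ell\log^2n)$.

By the triangle inequality in $L^2$, outside a negligible event $\mathcal V$ is at most $1+o(1)$ times the right side of (24) on $\{N_0\le\lambda\ell\}$. Divide the range $0\le N_0/\ell\le3$ into finitely many short intervals. On each, combine (23) with the normal tail bound and (21). For $N_0>3\ell$ use (23) alone. Letting the mesh, χ and τ tend to zero, we obtain
$$\liminf\big(-w_n^{-1}\log p_n(\delta)\big)\ge\min_{\lambda>0}(\lambda+\lambda^{-p}/p)=1+1/p.\qquad◊$$
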